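# Minimax Regret for Learning with Sequential Advice: Logarithmic Rates When Forecasts Lie on a Known Grid

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit a forecasting problem of Kutty and Sami. Advice on each of $m$ items arrives sequentially from $N$ identities, at most $n$ of which are honest, and the label is revealed only if the learner's forecast reaches a threshold. Their regret bound, which adds the damage done by attackers to the information lost from honest experts, is $O(n\sqrt m\log m)$.

For known $m,n,N$ with $m\ge n\ln(eN/n)$, we reduce it to $O(\sqrt{mn\log(eN/n)})$. If forecasts lie in a known set with spacing $\Delta>0$, we reduce it to $O(N\Delta^{-2}\log m)$. The algorithm does constant work per report and needs no stochastic assumption.

The same bounds hold for the excess loss over the last honest forecast, provided that attackers cannot front-run honest experts. For a fixed threshold, we prove lower bounds that match in $m,n,N$ and $\Delta$ simultaneously, for unrestricted forecasts and for every sufficiently fine uniform grid. A slower variant has logarithmic regret on a fixed grid even when all reports and labels are adversarial.

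## 1 Introduction

A recommender system that relies on outside forecasters must decide whom to believe. Some forecasters are honest, while others are sybil identities run by an attacker. Their reports arrive one at a time, in a changing order, so an attacker can copy an honest forecast that he has just seen. The system also learns a label only by recommending the item. Kutty and Sami [1] modeled this situation and gave a market-based algorithm with regret $O(n\sqrt m\log m)$.

Two obstacles stand in the way of a better bound. First, checking a low forecast requires a recommendation that is probably bad. Checking a fixed fraction $\epsilon$ of the items costs about $\epsilon m$ and slows learning by a factor $1/\epsilon$, which leads to regret of order $\sqrt m$. Second, the learner cannot simply stop checking, because an attacker may behave well until he is trusted.

In this paper, we let disagreement pay for the checks. Under quadratic loss, the loss of an average of forecasts is smaller than their average loss by exactly their variance. We spend half of this saving on labels. When distinct forecasts differ by at least $\Delta$, the labels bought in this way allow much faster reputation updates.

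To state the resulting rate, assume $1\le n\le N$ and $m\ge n\ln(eN/n)$. Let $\Delta=0$ stand for unrestricted forecasts, and put

$$
z=\frac{mn\Delta^4}{N^2},\qquad
\rho(n,N)=
\begin{cases}
\sqrt{mnL},\ \text{ where } L=1+\ln\min\{N/n,\,1/z\}, & z\le 1,\\[4pt]
\dfrac{N}{\Delta^2}\,(1+\ln z), & z>1.
\end{cases}
\tag{1}
$$

Our algorithm keeps the sum of damage, information loss and checking cost at $O(\rho(n,N))$ against any adversary (Theorem 1). If attackers cannot front-run, this also bounds the excess loss over the last honest forecast (Theorem 2). In that model, $\rho(n,N)$ is the minimax rate for a fixed threshold $\tau$, on $[0,1]$ and on uniform grids with $\Delta\le\tau/8$ (Theorem 4).

The rate is always $O(\sqrt{mn\log(eN/n)})$, and it is $O(\log m)$ for fixed $N$ and $\Delta>0$. The second case covers forecasts given in whole percentages. It also covers the partition model of [1] whenever the state space is finite, since the known prior then admits only finitely many posterior probabilities.

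Kutty and Sami also raise the question of traditional regret. Theorem 3 bounds it with no assumption on attackers or labels, at the price of enumerating the possible honest sets.

**Related Work:** The chain of influence-limited price updates is due to Resnick and Sami [2], building on market scoring rules [3]. Kutty and Sami [1] added random checks. Retuning their two theorems suggests a rate near $\sqrt{mn\log(mN)}$, so at $\Delta=0$ our contribution is the sharp rate without stationarity.

Threshold feedback is a form of apple tasting [4, 5], which is usually studied under zero-one loss. Importance weighting of sampled labels comes from label-efficient prediction [6]. Applied with exponential weights and quadratic loss to all candidate honest sets, it gives $O(\sqrt{mn\log(eN/n)})$ in time exponential in $n$. We regard that as the best bound available from existing methods, and we do not claim the case $\Delta=0$ of Theorem 3 as new.

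Several of our ingredients have precedents. Van der Hoeven, Zhivotovskiy and Cesa-Bianchi [7] use negative variance terms to request fewer labels. Van der Hoeven [8] uses the slack in a surrogate loss to absorb the cost of bandit feedback. Castro, Hellström and van Erven [9] sample according to weighted disagreement, and prove label savings under a stochastic gap. Puchkin and Zhivotovskiy [10] obtain exponential label savings from abstention on i.i.d. data. Our regularizer is a rescaled Bose–Einstein entropy. It interpolates between entropy and the log-barrier used in [11]; a sum of those two appears in [12].

To our knowledge, the logarithmic rate for adversarial labels under threshold feedback and the characterization (1) are new.

## 2 Model and Results

There are $m$ items and $N$ identities. For each item, an adversary who knows the entire past chooses a prior forecast $r_0$, reports $r_1,\dots,r_k$ from distinct identities $j_1,\dots,j_k$, and a label $y\in\{0,1\}$. The participants and their order may change from item to item.

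The learner sees the prior and the reports, tosses fresh coins, and announces $\hat p\in[0,1]$. Its loss is $\ell(\hat p)=(\hat p-y)^2$. It observes $y$ if and only if $\hat p\ge\tau$, where $\tau\in(0,1]$ is the threshold called $q_T$ in [1]. We then say that the item is *shown*.

Priors and reports lie in a known set $Q\subseteq[0,1]$ whose distinct points differ by at least $\Delta\in[0,1]$. The choice $Q=[0,1]$, $\Delta=0$ is allowed. If attackers do not respect $Q$, we round their reports into it. The learner knows $m$, $N$ and an upper bound $n$ on the number of honest identities.

Fix a set $H$ of identities, regarded as honest. Let $q_s$ be the latest report from $H$ among the first $s$ reports, or $r_0$ if there is none. The *regret* is

$$
\mathrm{Reg}(H)=\sum_{\text{items}}\big[\ell(\hat p)-\ell(q_k)\big].
$$

A market algorithm starts each item at the price $p_0=r_0$ and sets a price $p_s$ after report $s$. The analysis in [1] measures damage and information loss incrementally. We formalize that accounting, together with the cost of checks, as the *incremental regret*

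$$
I(H)=\sum_{\text{items}}\Big[\underbrace{\sum_{s:\,j_s\notin H}\big(\ell(p_s)-\ell(p_{s-1})\big)}_{\text{damage}}
+\underbrace{\sum_{s:\,j_s\in H}\big(\ell(p_s)-\ell(r_s)\big)}_{\text{information loss}}
+\ \ell(\hat p)-\ell(p_k)\Big].
$$

**The algorithm.** The building block is a *pool*. A pool holds positive weights $w_i$ that sum to one, receives inputs $x_i\in[0,1]$, and outputs $\bar x=\sum_iw_ix_i$. Its variance, mean deviation and scores are

$$
v=\sum_iw_i(x_i-\bar x)^2,\qquad \mu=\sum_iw_i|x_i-\bar x|,\qquad g_i=\ell(\bar x)-\ell(x_i).
$$

For either label,

$$
|g_i|\le\min\{1,\,2|x_i-\bar x|\},\qquad \sum_iw_ig_i=-v. \tag{2}
$$

We arrange pools in one of two ways.

- In the **chain algorithm**, each identity owns a pool with weights $(\beta,1-\beta)$, where initially $\beta=b:=n/(2N)$. The pool is *active* when its owner reports. Its inputs are $(r_s,p_{s-1})$ and its output is $p_s$. The closing price is $p=p_k$.
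- In the **subset algorithm**, there is a single pool, which is always active and starts with uniform weights. It has one input for each of the $M=\sum_{i=0}^n\binom Ni$ sets of at most $n$ identities, namely that set's forecast $q_k$. The closing price $p$ is its output.

Both algorithms have a parameter $\epsilon\in(0,1]$. Put $C=528$, and define a convex function $\phi$, continuous on $[0,\infty)$, by

$$
\phi'(u)=\frac C\epsilon\ln\frac{u}{\epsilon+\Delta^2u},
\qquad\text{so that}\qquad
\phi''(u)=\frac{C}{\kappa(u)},\quad \kappa(u)=u(\epsilon+\Delta^2u).
$$

For scalars, let $d(u,w)=\phi(u)-\phi(w)-\phi'(w)(u-w)$. For vectors, let $D(u,w)=\sum_id(u_i,w_i)$.

Once the closing price is known, let $V$ be the sum of the variances of the active pools. The learner *audits* the item with probability

$$
\pi=\min\{1,\ \epsilon+V/2\}.
$$

Without an audit, it announces $p$ and changes nothing. With an audit, it announces $\max\{p,\tau\}$, observes $y$, and updates each active pool by the mirror descent step

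$$
w^+=\arg\max_{u\in\text{simplex}}\ \big\{\langle u,g\rangle/\pi-D(u,w)\big\}.
$$

The maximizer has positive coordinates because $\phi'(0+)=-\infty$. Hence

$$
\phi'(w_i^+)-\phi'(w_i)-g_i/\pi\quad\text{is the same for all } i. \tag{3}
$$

For the chain algorithm, (3) says that the *reputation*

$$
R=\frac{\beta\,(\epsilon+\Delta^2(1-\beta))}{(1-\beta)\,(\epsilon+\Delta^2\beta)}
$$

is multiplied by $\exp\big(\epsilon[\ell(p_{s-1})-\ell(r_s)]/(C\pi)\big)$. The new $\beta$ solves an equation of degree at most two. Each report therefore requires a constant number of elementary real operations.

**Theorem 1** *(Limited Damage and Information Loss) Let $m\ge n\ln(eN/n)$. Set $\epsilon=\sqrt{nL/m}$ if $z\le1$, and $\epsilon=N/(\Delta^2m)$ if $z>1$. Against every adversary, and for every fixed $H$ with $|H|\le n$, the chain algorithm satisfies*

$$
E[I(H)]=O(\rho(n,N)).
$$

*The implied constant is absolute.*

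The proof uses three lemmas. The first is the only place where the spacing of $Q$ enters. Intermediate prices need not lie in $Q$, so a report can be very close to the price it meets. The lemma charges such small disagreements to variance created earlier in the chain.

**Lemma 1** *In either algorithm, the active pools on each item satisfy $\Delta\sum\mu\le4V$.*

*Proof.* For $x,x'\in Q$ we have $\Delta|x-x'|\le(x-x')^2$. In the subset algorithm, draw two inputs $X,X'$ independently according to $w$. Then

$$
\Delta\mu\le\Delta E|X-X'|\le E(X-X')^2=2V.
$$

In the chain algorithm, let $\beta_s$ be the weight of report $s$, and let $a_s=r_s-p_{s-1}$. Then $v_s=\beta_s(1-\beta_s)a_s^2$ and $\mu_s=2\beta_s(1-\beta_s)|a_s|$.

Define $X_0=r_0$. Independently at each step, set $X_s=r_s$ with probability $\beta_s$, and $X_s=X_{s-1}$ otherwise. Then $X_s\in Q$ and $EX_s=p_s$. The variances $\sigma_s^2$ of these variables satisfy $\sigma_0^2=0$ and

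$$
\sigma_s^2=(1-\beta_s)\sigma_{s-1}^2+v_s.
$$

Summing over $s$ gives $\sum_s\beta_s\sigma_{s-1}^2=V-\sigma_k^2\le V$. Moreover,

$$
\Delta|a_s|\le\Delta E|r_s-X_{s-1}|\le E(r_s-X_{s-1})^2=a_s^2+\sigma_{s-1}^2.
$$

Thus $\Delta\mu_s\le2v_s+2\beta_s\sigma_{s-1}^2$, and the sum over $s$ is at most $4V$. ∎

The next lemma shows that the variance pays for both the audits and the noise in the updates.

**Lemma 2** *Designate in advance one input $*$ of each pool, with unit vector $e_*$, and let $w^0$ be the pool's initial weights. In either algorithm,*

$$
E\sum_{\text{items}}\Big[\ell(\hat p)-\ell(p)+\sum_{\text{active pools}}g_*\Big]\le\epsilon m+\sum_{\text{pools}}D(e_*,w^0).
$$

*Proof.* Condition on the past and on the current prior, reports and label. Consider an active pool, and let $w^+$ be the weights it would have after an audit. By (3) and the three-point identity for $D$,

$$
\langle e_*-w^+,g/\pi\rangle=D(e_*,w)-D(e_*,w^+)-D(w^+,w).
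$$

By (2), $\langle e_*-w,g\rangle=g_*+v$. Therefore

$$
g_*+v=\pi\big[D(e_*,w)-D(e_*,w^+)\big]+\pi\sum_i\psi_i(w_i^+), \tag{4}
$$

where $\psi_i(u)=(u-w_i)g_i/\pi-d(u,w_i)$.

We now bound the concave function $\psi_i$. Lemma 1 gives $\Delta\mu\le\min\{1,4V\}\le8\pi$, and we also have $\epsilon\le\pi$. By (2),

$$
(\epsilon+\Delta^2w_i)|g_i|\le\epsilon+2\Delta^2\mu\le17\pi.
$$

On $(0,2w_i]$ we have $\phi''\ge C/(4\kappa(w_i))$. Consequently

$$
\psi_i'(2w_i)\le\frac{g_i}{\pi}-\frac{C}{4(\epsilon+\Delta^2w_i)}<0,
$$

so $\psi_i$ attains its maximum in $[0,2w_i]$. On that interval,

$$
\psi_i(u)\le\frac{(u-w_i)g_i}{\pi}-\frac{C(u-w_i)^2}{8\kappa(w_i)}\le\frac{2\kappa(w_i)g_i^2}{C\pi^2}.
$$

Using (2) and $\sum_iw_i^2(x_i-\bar x)^2\le\mu^2$, we obtain

$$
\pi\sum_i\psi_i(w_i^+)\le\frac{8(\epsilon v+\Delta^2\mu^2)}{C\pi}\le\frac8C\,(v+8\Delta\mu).
$$

By Lemma 1, the sum of the last expression over active pools is at most $264V/C=V/2$.

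Let $\Phi=\sum_{\text{pools}}D(e_*,w)$. Summing (4) shows that $\sum g_*$ is at most the expected decrease of $\Phi$ on this item, minus $V/2$. The expectation of $\ell(\hat p)-\ell(p)$ is at most $\pi\le\epsilon+V/2$. Add these two bounds, sum over the items, and use $\Phi\ge0$. ∎

It remains to evaluate the initial divergences. Define

$$
F(w)=\int_0^w\frac{du}{\epsilon+\Delta^2u},\qquad
G(w)=\int_w^1\frac{du}{\kappa(u)}=\frac1\epsilon\ln\frac{\epsilon+\Delta^2w}{w(\epsilon+\Delta^2)}.
$$

Then

$$
d(0,w)=\int_0^wu\,\phi''(u)\,du=CF(w),\qquad d(1,w)=\int_w^1(1-u)\,\phi''(u)\,du\le CG(w). \tag{5}
$$

**Lemma 3** *With the parameters of Theorem 1, we have $\epsilon\le1$ and $\epsilon m+NF(b)+nG(b)=O(\rho(n,N))$.*

*Proof.* The formula for $G$ gives

$$
G(b)\le\frac1\epsilon\ln\min\Big\{\frac1b,\ 1+\frac{\epsilon}{\Delta^2b}\Big\}. \tag{6}
$$

Suppose $z\le1$. Then $\epsilon\le1$ because $L\le\ln(eN/n)$. Also $NF(b)\le Nb/\epsilon=n/(2\epsilon)$. The two entries of the minimum in (6) are $2N/n$ and $1+2\sqrt{L/z}$, so its logarithm is at most $\ln3+\frac12\ln L+L-1\le2L$. The total is thus at most $\epsilon m+3nL/\epsilon=4\sqrt{mnL}$.

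Suppose $z>1$. Then $m>N^2/(n\Delta^4)\ge N/\Delta^2$, so $\epsilon\le1$. The three terms are

$$
\epsilon m=\frac N{\Delta^2},\qquad NF(b)=\frac N{\Delta^2}\ln(1+z/2),\qquad nG(b)\le\frac{n}{\Delta^2b}=\frac{2N}{\Delta^2}.\qquad∎
$$

*Proof of Theorem 1.* Designate the report in each pool owned by $H$, and the previous price in every other pool. The left side of Lemma 2 is then $E[I(H)]$.

Since $\phi''$ is decreasing and $b\le1/2$,

$$
d(1,1-b)=\int_0^bu\,\phi''(1-u)\,du\le d(0,b).
$$

By (5), each pool outside $H$ contributes at most $2CF(b)$, and each pool in $H$ at most $C(G(b)+F(1))$. Concavity of $F$ gives $nF(1)\le nF(b)/b=2NF(b)$. Hence

$$
E[I(H)]\le\epsilon m+C\big(4NF(b)+nG(b)\big),
$$

and Lemma 3 completes the proof. ∎

**The hybrid model.** We now pass from incremental regret to actual loss. We say that there is *no front-running* of $H$ if, whenever $j_s\in H$,

$$
E\big[\,y\mid\text{the history of play before report }s,\text{ and } j_s\,\big]=q_{s-1}. \tag{7}
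$$

In words, when an honest expert is about to speak, the previous honest forecast is still the correct probability given the record. This holds in the partition model of [1] with independent items, provided that participation is independent of the state and attackers learn about the state only through earlier reports. Condition (7) does not require stationarity, and it allows reports made after the last honest one to depend on the label.

**Theorem 2** *(Regret in the Hybrid Model) If there is no front-running of $H$, then every market algorithm satisfies $E[\mathrm{Reg}(H)]\le E[I(H)]$. In particular, under the hypotheses of Theorem 1, the chain algorithm then has $E[\mathrm{Reg}(H)]=O(\rho(n,N))$.*

*Proof.* Put $\chi_s=\ell(p_s)-\ell(q_s)$, so that $\chi_0=0$. A report from outside $H$ contributes $\chi_s-\chi_{s-1}$ to $I(H)$, while a report from $H$ contributes $\chi_s$. Telescoping gives

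$$
I(H)=\mathrm{Reg}(H)+\sum_{\text{items}}\ \sum_{s:\,j_s\in H}\chi_{s-1}.
$$

By (7), each term of the last sum has conditional expectation $(p_{s-1}-q_{s-1})^2\ge0$. ∎

The subset algorithm does not need (7).

**Theorem 3** *(Traditional Regret) Let $M=\sum_{i=0}^n\binom Ni$ and $m\ge\ln(eM)$. Choose $\epsilon$ as in Theorem 1, with $(1,M)$ in place of $(n,N)$. Against every adversary, and for every fixed $H$ with $|H|\le n$, the subset algorithm satisfies*

$$
E[\mathrm{Reg}(H)]=O(\rho(1,M)).
$$

*For $\Delta>0$ this is $O(M\Delta^{-2}\log m)$.*

*Proof.* Designate the input that corresponds to $H$. The left side of Lemma 2 is then $E[\mathrm{Reg}(H)]$. By (5), concavity of $F$ and monotonicity of $G$,

$$
D(e_*,w^0)\le C\big(MF(\tfrac1M)+G(\tfrac1M)\big)\le C\big(2MF(\tfrac1{2M})+G(\tfrac1{2M})\big).
$$

Now apply Lemma 3 with $(1,M)$. ∎

This proof applies to any family of $M$ forecasters with values in $Q$. For example, if all identities always report in the same order, then $N+1$ inputs suffice.

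**Lower bounds.** We now show that (1) cannot be improved, even when the honest experts are stationary.

**Theorem 4** *(Optimality) Fix $\tau\in(0,1]$. Let $Q$ be the set of multiples of $\Delta$ in $[0,1]$, where $0<\Delta\le\tau/8$, or let $Q=[0,1]$ and $\Delta=0$. Let $m\ge n\ln(eN/n)$. For every learner, there are a set $H$ with $|H|\le n$ and an adversary with no front-running of $H$ such that*

$$
E[\mathrm{Reg}(H)]\ge c_\tau\,\rho(n,N),
$$

*where $c_\tau>0$ depends only on $\tau$. The labels, together with the participation and reports of $H$, are i.i.d. across items.*

By Theorem 2, the same lower bound holds for the incremental regret of any market algorithm. From here on, implied constants may depend on $\tau$.

We begin with a game that has $T$ items, $K$ identities and at most one honest expert. Fix a prior $a\in Q\cap[3\tau/8,\tau/2]$. Call $\delta\in(0,\tau/4]$ *admissible* if it is a multiple of $\Delta$, or if $\Delta=0$. Then $a\pm\delta\in Q\cap[\tau/8,3\tau/4]$.

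Before each item, the identities are partitioned into $B$ parts, some possibly empty. The partition depends only on earlier reports and shown labels. A uniformly random part $S$ participates. Its members report in a fixed order, and member $f$ reports $a+\delta\xi_f$, where the $\xi_f$ are fresh independent uniform signs.

There are $K+1$ possible *worlds*. In world $0$, nobody is honest and the label has mean $a$. In world $f\ge1$, identity $f$ is honest; the label has mean $a+\delta\xi_f$ if $f\in S$, and mean $a$ otherwise. Condition (7) holds in every world. The honest expert participates with probability $1/B$, independently of the past.

**Lemma 4** *Let $1\le B\le K$, let $\delta$ be admissible, and put $J=B/\delta^2$. For each of the following bounds, there are a game of this form on at most $K$ identities and a distribution on its worlds that force this much expected regret on every learner:*

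*(a) $\Omega\big(J\ln(1+T/J^2)\big)$;*

*(b) $\Omega\big(\min\{T/J,\ J\ln\Gamma\}\big)$, provided that $\Gamma:=K/(2B)\ge e^4$.*

*Proof.* Let $P_f$ be the law in world $f$ of the learner's observations and coins. Let $E_f$ be the corresponding expectation, and let $\mathcal R_f$ be the expected regret. Put

$$
\mathcal R=\mathcal R_0+\frac1K\sum_{f=1}^K\mathcal R_f.
$$

This is twice the expected regret under a distribution on worlds, so it suffices to bound $\mathcal R$.

On an item whose label has conditional mean $q$, the conditional expected regret is $(\hat p-q)^2$. This is at least $\tau^2/16$ if the item is shown. Writing $o_t$ for the indicator that item $t$ is shown, we get

$$
\sum_t\Big(E_0[o_t]+\frac1K\sum_{f\ge1}E_f[o_t]\Big)\le\frac{16\mathcal R}{\tau^2}. \tag{8}
$$

The conditional laws of the observations in worlds $0$ and $f$ differ only at shown labels with $f\in S$. Since $\mathrm{KL}(\mathrm{Ber}(x)\|\mathrm{Ber}(x'))\le(x-x')^2/(x'(1-x'))$, each such label contributes at most $32\delta^2/\tau$ to the divergence, in either direction. Put $A=512/\tau^3$.

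*(a)* Keep only $B$ identities, so that $K=B$, and use singleton parts. The chain rule and (8) give

$$
\frac1B\sum_{f\ge1}\mathrm{KL}(P_0\|P_f)\le\frac{A\mathcal R}{J}.
$$

On each item, $f$ reports with probability $1/B$. When he does, the conditional regrets of any forecast in worlds $0$ and $f$ sum to at least $\delta^2/2$. Apply the Bretagnolle–Huber inequality $\int\min(dP,dP')\ge\frac12e^{-\mathrm{KL}(P\|P')}$ [13, Lemma 2.6] to the history before each item. This gives

$$
\mathcal R_0+\mathcal R_f\ge\frac{T}{4J}\,e^{-\mathrm{KL}(P_0\|P_f)}.
$$

Average over $f$ and use Jensen's inequality. With $u=A\mathcal R/J$, we find $ue^u\ge AT/(4J^2)\ge T/J^2$. Since $ue^u\le e^{2u}-1$, it follows that $u\ge\frac12\ln(1+T/J^2)$.

*(b)* Let $\Lambda_f$ be the running likelihood ratio of $P_f$ to $P_0$. Call $f$ *open* as long as $\Lambda_f$ has never exceeded $\Gamma$. Before each item, put $\lambda_f=\Lambda_f/K$ if $f$ is open, and $\lambda_f=0$ otherwise. Thus $\lambda_f\le1/(2B)$.

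Form the partition by placing the identities one at a time in the part with the least total $\lambda$. Every part $S$ then satisfies

$$
\sum_{f\in S}\lambda_f\le\frac1B\Big(1+\sum_{f\ge1}\lambda_f\Big). \tag{9}
$$

This prevents the learner from concentrating its labels on the likely worlds. By a change of measure, followed by (9) and (8),

$$
\frac1K\sum_{f\ge1}E_f\sum_to_t\mathbf 1\{f\in S,\ f\text{ open}\}
=E_0\sum_to_t\sum_{f\in S}\lambda_f\le\frac{16\mathcal R}{\tau^2B}.
$$

Let $\Lambda_f^*$ be the value of $\Lambda_f$ when it first exceeds $\Gamma$, or its final value if it never does. Summing the conditional divergences up to this stopping time gives

$$
\frac1K\sum_{f\ge1}E_f\ln\Lambda_f^*\le\frac{A\mathcal R}J.
$$

The negative part of $\ln\Lambda_f^*$ has expectation at most $E_f[1/\Lambda_f^*]=1$. Therefore the quantity $\theta=\frac1K\sum_{f\ge1}P_f(\Lambda_f^*>\Gamma)$ satisfies

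$$
\theta\ln\Gamma-1\le A\mathcal R/J.
$$

If $\theta\ge1/2$, then $\ln\Gamma\ge4$ implies $\mathcal R\ge J\ln\Gamma/(4A)$, as required.

Suppose instead that $\theta<1/2$. On every item we then have $E_0\sum_f\lambda_f\ge1-\theta>1/2$. Put

$$
x=\hat p-a,\qquad Z=\sum_{f\in S}\lambda_f,\qquad Y=\sum_{f\in S}\lambda_f\xi_f.
$$

The contribution of this item to $\mathcal R$ is at least

$$
E_0\Big[x^2+\sum_{f\in S}\lambda_f(x-\delta\xi_f)^2\Big]\ge E_0\big[x^2-2\delta xY+\delta^2Z\big]\ge\delta^2E_0[Z-Y^2].
$$

The signs are fresh and $\lambda_f\le1/2$, so $E_0Y^2=E_0\sum_{f\in S}\lambda_f^2\le E_0Z/2$. The part $S$ is uniform, so $E_0Z\ge1/(2B)$. Summing over the items gives $\mathcal R\ge T/(4J)$. ∎

*Proof of Theorem 4.* Put $K=\lfloor N/n\rfloor\ge N/(2n)$ and $T=\lfloor m/n\rfloor\ge m/(2n)$. Form $n$ disjoint groups of $K$ identities, and keep all unused identities silent. Each group runs its own copy of a game from Lemma 4, with an independently drawn world. Each item is assigned to a uniformly random group. For every choice of worlds, (7) holds and the honest process is i.i.d.

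A binomial variable is at least the floor of its mean with probability at least $1/2$ [14]. So each group receives at least $T$ items with probability at least $1/2$.

Condition on the assignment of items. A learner playing one group's game can simulate all the other groups, so Lemma 4 applies to the first $T$ items of any group that has that many. Every other item has nonnegative expected regret. The total expected regret is therefore at least $n/2$ times the bound of Lemma 4, and some fixed choice of worlds attains at least this average. It remains to choose $B$ and $\delta$.

If $z>1$, take $B=K$ and $\delta=\Delta$. Then $J\ge N/(2n\Delta^2)$ and $T/J^2\ge z/2$. Part (a) gives total regret $\Omega(N\Delta^{-2}(1+\ln z))$.

If $z\le1$, put $J_0=\sqrt{m/(nL)}\ge1$, and note that $J_0\Delta^2=(N/n)\sqrt{z/L}$. There are two cases.

- If $J_0\Delta^2\ge1$, take $\delta=\Delta$ and $B=\lfloor J_0\Delta^2\rfloor\le K$. Then $J_0/2\le J\le J_0$ and $\Gamma\ge1/(4\sqrt z)$.
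- Otherwise take $B=1$, and let $\delta$ be the largest admissible value not exceeding $\min\{\tau/4,J_0^{-1/2}\}$. This minimum exceeds $\Delta$, so $\delta$ is at least half of it. Then $J_0\le J\le64J_0/\tau^2$ and $\Gamma\ge N/(4n)$.

In both cases $J=\Theta(J_0)$ and $\Gamma\ge\frac14e^{(L-1)/2}$. If $L\ge16$, then $\ln\Gamma\ge L/4\ge4$, and part (b) gives $\Omega(\sqrt{mL/n})$ per group. If $L<16$, then $T/J^2=\Omega(1)$, and part (a) gives the same order. Multiplying by $n/2$ completes the proof. ∎

Theorem 3 is also tight in its logarithmic range. Take a grid as in Theorem 4, with $n\le N/3$ and $m>M^2/\Delta^4$. Let $B=\binom Nn-1$, which is at least $M/3$. List the sets of exactly $n$ identities as $H_0,\dots,H_B$.

In the game of Lemma 4(a) with $\delta=\Delta$ and $T=m$, encode the event "$f$ reports $r$" by setting the prior to $r$ and having every identity outside $H_f$ report $a$. Then $H_f$ forecasts $r$, and every other listed set forecasts $a$. Regret against $H_f$ is thus the regret in world $f$, and Lemma 4(a) gives the lower bound $\Omega(\rho(1,M))$. So the hybrid assumption has a statistical benefit as well as a computational one: it lowers the coefficient of $\log m$ from order $M/\Delta^2$ to order $N/\Delta^2$.

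## 3 Conclusions and Future Work

We presented an influence-limiting algorithm that pays for labels out of the variance of its advice. It does constant work per report and has incremental regret $O(\rho(n,N))$ against any adversary. Without front-running, and for a fixed threshold, this is also the minimax regret on $[0,1]$ and on sufficiently fine uniform grids. For a fixed known grid and a fixed population, square-root growth ends after about $N^2/(n\Delta^4)$ items, and the regret grows logarithmically from then on.

Our guarantees hold in expectation, and they bound damage and information loss jointly. The tuning uses $m,n,N$ and $\Delta$, and we have not determined the optimal dependence on the threshold. When attackers can front-run, our general bound on actual loss requires one weight for every candidate honest set. It would be interesting to know how far condition (7) can be weakened while keeping a polynomial running time.

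## References

[1] S. Kutty and R. Sami. A prediction market approach to learning with sequential advice.

[2] P. Resnick and R. Sami. The influence limiter: Provably manipulation-resistant recommender systems. In *ACM Conference on Recommender Systems*, 2007.

[3] R. Hanson. Combinatorial information market design. *Information Systems Frontiers*, 5:107–119, 2003.

[4] D. P. Helmbold, N. Littlestone, and P. M. Long. Apple tasting. *Information and Computation*, 161:85–139, 2000.

[5] V. Raman, U. Subedi, A. Raman, and A. Tewari. Apple tasting: Combinatorial dimensions and minimax rates. arXiv:2310.19064.

[6] N. Cesa-Bianchi, G. Lugosi, and G. Stoltz. Minimizing regret with label efficient prediction. *IEEE Transactions on Information Theory*, 51:2152–2162, 2005.

[7] D. van der Hoeven, N. Zhivotovskiy, and N. Cesa-Bianchi. A regret-variance trade-off in online learning. arXiv:2206.02656.

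[8] D. van der Hoeven. Exploiting the surrogate gap in online multiclass classification. In *NeurIPS*, 2020.

[9] R. M. Castro, F. Hellström, and T. van Erven. Adaptive selective sampling for online prediction with experts. In *NeurIPS*, 2023.

[10] N. Puchkin and N. Zhivotovskiy. Exponential savings in agnostic active learning through abstention. arXiv:2102.00451.

[11] C.-Y. Wei and H. Luo. More adaptive algorithms for adversarial bandits. In *Conference on Learning Theory*, 2018.

[12] S. Mitra and A. Gopalan. On adaptivity in information-constrained online learning. arXiv:1910.08805.

[13] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[14] R. Kaas and J. M. Buhrman. Mean, median and mode in binomial distributions. *Statistica Neerlandica*, 34:13–18, 1980.
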